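# Minimax cutting edges of learned chain graphs in a two-cluster spatial coefficient model

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for chain-guided fused lasso regression grow with the number of cutting edges, that is, chain edges that join different coefficient clusters. Zhong et al. (2023) show that a chain built from a consistent initial estimator has at most $2(R-1)$ of them for $R$ connected clusters. Here the smallest number achievable from the data is determined up to constants. The model has $n$ uniform locations in $[0,1]^d$, $d\ge2$, independent standard Gaussian covariates, and Gaussian noise of variance $\sigma^2$. Each of $s$ relevant coefficients takes two bounded, separated values on the two sides of the graph of its own $\alpha$-Hölder function, $\alpha\ge1$. If $m=s+\sigma^2\le n$ and $\sigma$ is at least a fixed negative power of $2s$, the minimax number of cutting edges per relevant covariate has order
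$$(n/m)^{(d-1)/(\alpha+d-1)}\,m^{1-1/d}.$$
For flat boundaries the order is $m^{1-1/d}$. The lower bound covers every data-dependent connected graph, and a chain computable in polynomial time attains it. With known coefficient values and relevant covariates, Hölder boundaries and $s\gg\log n$, a bounded number of cutting edges becomes attainable at the noise level $\sigma=2^{-(1+o(1))s}$.

*Keywords:* Variable-dependent graph; Crossing number; Minimax lower bound; Varying coefficient regression

## 1. Introduction

Regression effects in large spatial data often change abruptly between regions, and different covariates may change along different borders. Fusion penalties on a graph are a common way to estimate such effects. To make them cheap, Li and Sang (2019) replace the spatial graph by a minimum spanning tree (MST), and Padilla et al. (2018) replace it by a chain obtained from depth-first search (DFS). The guarantees of these methods depend on how often the reduced graph crosses a cluster boundary.

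Two kinds of graph have been studied. The first ignores the responses. A DFS chain has at most twice as many cutting edges as the original graph (Padilla et al., 2018). Any $n$ points in general position in $\mathbb R^d$ admit a chain that every hyperplane crosses $O(n^{1-1/d})$ times, and this order is optimal (Chazelle and Welzl, 1989). For a given graph, Fan and Guan (2018) and Yu et al. (2022) relate the size of the cut to minimax rates for denoising and partition recovery.

The second kind is learned from the responses. Ke et al. (2015) order coefficients by a preliminary estimate. The regularized spatially clustered coefficient (RSCC) method of Zhong et al. (2023) builds a separate MST-DFS chain for each covariate from an initial estimator. Their Theorem 3 states that, if this estimator is consistent and the $R$ clusters are connected, the chain has at most $2(R-1)$ cutting edges with probability tending to one. Their selection result requires the number $s$ of relevant covariates, multiplied by the largest number of cutting edges, to be $o(n/\log n)$. For bounded $R$, this would allow any $s=o(n/\log n)$.

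There is only one observation per location, so the consistency hypothesis is demanding. We ask what a learned graph can achieve without it. We work with uniform locations, independent Gaussian covariates and noise, and two clusters per relevant covariate. Write $m=s+\sigma^2$, and suppose that $m\le n$ and $\sigma\ge(2s)^{-A}$ for a fixed $A$. We determine the minimax number of cutting edges with no logarithmic gap. The answer has three consequences.

First, learning gains nothing in order for Lipschitz boundaries. For smoother boundaries it gains a power of $n/m$.

Second, the relevant covariates act on one another as noise of variance $s$. For straight boundaries in the plane and fixed $\sigma$, the minimax number of cutting edges per covariate has order $\sqrt s$. The sparsity condition of Zhong et al. (2023) can then hold uniformly only if $s=o(n^{2/3})$, however the chains are built.

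Third, a good chain needs less information than a good clustering. The optimal number of cutting edges is smaller, by a factor $m^{1/d}$, than the bound obtained by counting the mistakes of an optimal initial estimator. The chain has to follow the direction of the boundary, but does not have to find its position.

The boundary class, the bump perturbations and the piecewise polynomial fit follow Korostelev and Tsybakov (1993), who treat a single image. Visiting points strip by strip goes back at least to Few (1955). The two main steps of the lower bound are a crossing inequality that also covers approximate fits (Lemma 2), and an entropy bound for sums of randomly placed step coefficients (Lemma 3). The latter uses a conditional second moment, in the spirit of Reeves et al. (2019).

Section 2 defines the problem, Section 3 constructs the chain, and Section 4 states the results. Section 5 discusses their scope. All proofs are in Appendix A.

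## 2. Methodology

### 2.1. Spatially clustered coefficients with smooth boundaries

Fix $d\ge2$. At locations $(U_i,V_i)\in[0,1]^{d-1}\times[0,1]$ we observe $\mathbf x_i\in\mathbb R^p$ and
$$y_i=\mathbf x_i^T\mathbf b_i+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$
Let $\mathbf B_j=(b_{1j},\dots,b_{nj})^T$. There is a set $\mathcal J$ of $s\ge1$ relevant covariates, and $\mathbf B_j=\mathbf 0$ for $j\notin\mathcal J$. For $j\in\mathcal J$,
$$b_{ij}=\beta_j1\{V_i\le f_j(U_i)\}+\beta_j'1\{V_i>f_j(U_i)\}. \tag{2}$$
Here $|\beta_j|,|\beta'_j|\le1$ and $|\beta_j-\beta_j'|\ge\Delta$ for a fixed $\Delta\in(0,1]$. The boundaries $f_j:[0,1]^{d-1}\to[1/4,3/4]$ range over one of two classes.

* **Hölder boundaries.** Fix $\alpha\in[1,\infty)$ and $L>0$, and put $q=\lceil\alpha\rceil-1$. The partial derivatives of orders $1,\dots,q$ are bounded by $L$. Those of order $q$ are $(\alpha-q)$-Hölder with constant $L$. Put $\kappa=(d-1)/(\alpha+d-1)$.
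* **Flat boundaries.** Each $f_j$ is affine. Put $q=1$ and $\kappa=0$.

Let $\mathcal B$ be the resulting set of parameters $(\mathcal J,(\beta_j,\beta'_j,f_j)_{j\in\mathcal J})$. Let $\mathcal B_0\subset\mathcal B$ be the subset with $\mathcal J=\{1,\dots,s\}$ and $(\beta_j,\beta_j')=(1,0)$, in which only the boundaries are unknown.

### 2.2. Cutting edges of a learned graph

A *graph rule* maps the data, possibly with extra randomization, to connected graphs $\mathcal G_1,\dots,\mathcal G_p$ on $\{1,\dots,n\}$. Edges may join distant locations. The adaptive MST-DFS construction is a graph rule for any initial estimator and any number of refitting rounds.

For $\mathbf v\in\mathbb R^n$, let $\operatorname{cut}(\mathcal G,\mathbf v)$ count the edges $(i,i')$ with $v_i\ne v_{i'}$. Thus $\operatorname{cut}(\mathcal G_j,\mathbf B_j)$ is the quantity $|\mathcal I_j|$ of Zhong et al. (2023).

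A graph could have many cutting edges and still approximate $\mathbf B_j$ well with few. To cover this possibility, define
$$\Gamma_\lambda(\mathcal G,\mathbf v)=\min_{\mathbf v'\in\mathbb R^n}\big\{\|\mathbf v'-\mathbf v\|_2^2+\lambda\operatorname{cut}(\mathcal G,\mathbf v')\big\}.$$
This trade-off appears in the oracle inequalities of Fan and Guan (2018). It is nondecreasing in $\lambda$, and $\Gamma_1\le\operatorname{cut}$. Its minimax order will be
$$\psi_\lambda=(n/m)^\kappa\,m^{1-1/d}\lambda^{1/d},\qquad m=s+\sigma^2,\quad 1\le\lambda\le m. \tag{3}$$

## 3. Algorithm

The algorithm estimates each boundary, divides space into thin vertical tubes, and sorts each tube by height above the estimated boundary. Shifting that estimate vertically does not change the chain. Only the error in its slope matters.

Set $1/h=\lceil(n/m)^{1/(\alpha+d-1)}\rceil$ for Hölder boundaries and $h=1$ for flat boundaries. Put
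$$\delta=\frac{m}{nh^{d-1}},\qquad 1/\rho=\lceil(m/\lambda)^{1/d}\rceil.$$
Divide $[0,1]^{d-1}$ into cubes of side $h$. Write $\bar u\in[0,1]^{d-1}$ for the rescaled position of $u$ within its cube. Divide each cube into subcubes of side $\rho h$. A *tube* is the product of a subcube with $[0,1]$.

Let $\mathcal P$ be the finite set of polynomials in $\bar u$ of degree at most $q$, with coefficients in $\delta\mathbb Z$ and values in $[0,1]$ on the unit cube.

**Algorithm 1. Boundary-aligned chain graph.**

*Input:* the data, the boundary class, $m$ and $\lambda$.

Split the indices into three fixed folds of nearly equal size. For each $j$, put $Z_i=x_{ij}y_i$. Run the following steps for each of the three cyclic assignments of the folds to $(\mathcal D_1,\mathcal D_2,\mathcal D_3)$.

1. Compute
$$\hat\beta=\frac4{|\mathcal D_1|}\sum_{i\in\mathcal D_1}Z_i1\{V_i\le\tfrac14\},\qquad \hat\beta'=\frac4{|\mathcal D_1|}\sum_{i\in\mathcal D_1}Z_i1\{V_i>\tfrac34\}.$$
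Put $\tilde Z_i=\operatorname{sign}(\hat\beta-\hat\beta')\{Z_i-(\hat\beta+\hat\beta')/2\}$.
2. In each cube, choose $\hat g\in\mathcal P$ to maximize $\sum_i\tilde Z_i1\{V_i\le g(\bar U_i)\}$. The sum is over $i\in\mathcal D_2$ with $U_i$ in that cube.
3. List $\mathcal D_3$ tube by tube, sorting each tube by $V_i-\hat g(\bar U_i)$.
4. For $i\in\mathcal D_3$, set $\hat b_{ij}=\hat\beta$ if $V_i\le\hat g(\bar U_i)$ and $\hat b_{ij}=\hat\beta'$ otherwise. Truncate to $[-1,1]$.

*Output:* for each $j$, the chain $\mathcal G_j$ formed by concatenating the three lists, and the estimate $\hat{\mathbf B}_j$.

Since $\delta\ge1/n$, the size of $\mathcal P$ is polynomial in $n$ for fixed $d$ and $q$. The running time is therefore polynomial in $n$ and linear in $p$.

## 4. Theorems

Theorem 1 is the lower bound and Theorem 2 is the matching upper bound. Corollary 1 collects the minimax rates. Theorem 3 locates the noise level at which a bounded number of cutting edges becomes possible. We use the following assumptions.

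**Assumption 1.** The locations are uniform on $[0,1]^d$, $\mathbf x_i\sim N(\mathbf 0,\mathbf I_p)$, and $\epsilon_i\sim N(0,\sigma^2)$ with $\sigma>0$. All these variables are independent.

**Assumption 2.** $m=s+\sigma^2\le n$.

**Assumption 3.** $\sigma\ge(2s)^{-A}$ for a fixed $A\ge0$.

Assumption 3 covers every fixed noise level, and also noise that decreases polynomially in $s$. Positive constants $c,C$ depend only on $d,\alpha,L,\Delta,A$ unless stated otherwise. Throughout, $n$ exceeds a constant of the same kind.

**Theorem 1.** *Under Assumptions 1–3, for every $\lambda\in[1,m]$ and every graph rule, there is a parameter in $\mathcal B_0$ for which*
$$\mathbb P\Big(\frac1s\sum_{j\in\mathcal J}\Gamma_\lambda(\mathcal G_j,\mathbf B_j)\ge c\,\psi_\lambda\Big)\ge c.$$

**Theorem 2.** *Under Assumptions 1 and 2, for every $\lambda\in[1,m]$, every parameter in $\mathcal B$ and every $j\in\mathcal J$, Algorithm 1 satisfies*
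$$\mathbb E\,\Gamma_\lambda(\mathcal G_j,\mathbf B_j)\le C\psi_\lambda,\qquad \mathbb E\|\hat{\mathbf B}_j-\mathbf B_j\|_2^2\le C\psi_m.$$
*When run with $\lambda=1$, it also satisfies $\mathbb E\operatorname{cut}(\mathcal G_j,\mathbf B_j)\le C\psi_1$.*

**Corollary 1.** *Under Assumptions 1–3,*
$$\inf_{\text{graph rules}}\ \sup_{\mathcal B}\ \mathbb E\,\frac1s\sum_{j\in\mathcal J}\operatorname{cut}(\mathcal G_j,\mathbf B_j)\asymp(n/m)^\kappa m^{1-1/d}.$$
*If in addition $\psi_m$ exceeds a sufficiently large constant, then*
$$\inf_{\hat{\mathbf B}}\ \sup_{\mathcal B}\ \mathbb E\,\frac1s\sum_{j\in\mathcal J}\|\hat{\mathbf B}_j-\mathbf B_j\|_2^2\asymp(n/m)^\kappa m.$$

**Table 1.** Minimax orders per relevant covariate, for $d=2$ and fixed $\sigma$.

| Boundary | Cutting edges | Squared error | Total cutting edges are $o(n)$ if and only if |
|---|---|---|---|
| Lipschitz ($\alpha=1$) | $n^{1/2}$ | $n^{1/2}s^{1/2}$ | $s=o(n^{1/2})$ |
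| $\alpha=2$ | $n^{1/3}s^{1/6}$ | $n^{1/3}s^{2/3}$ | $s=o(n^{4/7})$ |
| Straight line | $s^{1/2}$ | $s$ (for large $s$) | $s=o(n^{2/3})$ |

For general $\alpha$, the last column reads $s=o(n^{2\alpha/(3\alpha+1)})$. The product $|\mathcal J|\max_j|\mathcal I_j|$ is at least the total number of cutting edges. By Theorem 1, the last column is therefore necessary for the sparsity condition in Corollary 1 of Zhong et al. (2023) to hold with probability tending to one, uniformly over the class.

This does not contradict their Theorem 3, which is conditional on a consistent initial estimator. It shows that no uniformly consistent one exists when $\psi_1\to\infty$. Indeed, on $\mathcal B_0$, sorting by an estimator with entrywise error below $1/2$ would leave at most one cutting edge.

The gain from learning can also be read off. A rule that ignores the responses behaves identically for every $\sigma$. Taking $\sigma^2=n-s$ in Theorem 1 shows that it has at least $cn^{1-1/d}$ cutting edges per covariate in the worst case. For $\alpha=1$, this is already the order of $\psi_1$.

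Some lower restriction on $\sigma$ is necessary in Theorem 1, as the first part of the next result shows.

**Theorem 3.** *Consider $\mathcal B_0$ with Hölder boundaries, under Assumption 1.*

*(i) There is a rule whose chains all have at most one cutting edge with probability at least $1-2^{s+1}n\sigma$, for every parameter.*

*(ii) Suppose $\log_2(1+s/\sigma^2)\le2(1-\eta)s$ for some $\eta\in(0,1)$. For every graph rule, there is a parameter for which*
$$\mathbb P\Big(\frac1s\sum_{j\in\mathcal J}\operatorname{cut}(\mathcal G_j,\mathbf B_j)\ge c\,n^\kappa\Big)\ge c,$$
*where $c$ may also depend on $\eta$.*

Suppose that $s/\log n\to\infty$ and $\sigma=2^{-\nu s}$ with $\nu>0$ fixed. The bound $2(R-1)=2$ is then attainable with probability tending to one, uniformly on $\mathcal B_0$, if $\nu>1$. It is unattainable if $\nu<1$.

## 5. Discussion

The lower bounds apply to every parameter class containing $\mathcal B_0$, including classes that allow more clusters. They are worst-case statements. In the difficult configurations, the boundaries of the $s$ covariates are close together but distinct, as when many effects change near the same regional border.

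The upper bound is proved for the two-cluster class (2), and Algorithm 1 takes the smoothness and $m$ as inputs. Adaptation to these quantities and spatially correlated covariates are not treated. We also make no claim about the risk of the RSCC optimization when it is run on the new chains, since that depends on the weights and on the spacing of the cutting edges.

## Appendix A. Proofs

### A.1. Three lemmas

The first lemma replaces $\Gamma_\lambda$ by a weighted count of separated pairs.

**Lemma 1.** *Let $\mathcal G$ be connected and $1\le\lambda\le n/3$. There is a matrix $\pi$, depending only on $\mathcal G$ and $\lambda$, with*
$$0\le\pi_{ii'}\le\frac1{2\lambda},\qquad\sum_{i'}\pi_{ii'}=1, \tag{A.1}$$
*such that $\sum_{i,i'}\pi_{ii'}1\{v_i\ne v_{i'}\}\le6\,\Gamma_\lambda(\mathcal G,\mathbf v)$ for all $\mathbf v\in\{0,1\}^n$.*

*Proof.* Let $\mathcal C$ be a DFS chain of $\mathcal G$. Lemma 1 of Padilla et al. (2018) states that $\operatorname{cut}(\mathcal C,\mathbf v')\le2\operatorname{cut}(\mathcal G,\mathbf v')$ for every $\mathbf v'\in\mathbb R^n$.

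Put $\ell=\lceil2\lambda\rceil\le3\lambda$, and split $\mathcal C$ into consecutive blocks with sizes in $[\ell,2\ell)$. Set $\pi_{ii'}=1/|Q|$ if $i,i'$ lie in the same block $Q$, and $\pi_{ii'}=0$ otherwise.

A block containing $n_1$ ones contributes $T_Q=2n_1(|Q|-n_1)/|Q|\le|Q|/2\le3\lambda$ to the sum. Fix $\mathbf v'$. If it is constant on $Q$, then $\sum_{i\in Q}(v_i'-v_i)^2\ge T_Q/2$. At most $2\operatorname{cut}(\mathcal G,\mathbf v')$ other blocks exist. Hence
$$\sum_QT_Q\le2\|\mathbf v'-\mathbf v\|_2^2+6\lambda\operatorname{cut}(\mathcal G,\mathbf v').\qquad\square$$

We say that $(\theta,\omega)$ has the *target law* if it is uniform on $[\frac14,\frac34]\times[-\frac1{4d},\frac1{4d}]^{d-1}$. In that case,
$$\tfrac1{4d}\le\theta+\omega^Tu\le1-\tfrac1{4d}\quad\text{for all }u\in[0,1]^{d-1}. \tag{A.2}$$

**Lemma 2.** *Let $\xi_i=(u_i,z_i)$, $i\le M$, be i.i.d., where $u_i$ has a fixed bounded density on $[0,1]^{d-1}$ and $z_i$ is independent and uniform on $[0,1]$. Let $1\le\lambda\le M\le n$. Let $\pi$ be a random matrix satisfying (A.1), and let $v_{M+1},\dots,v_n\in\{0,1\}$ be fixed. Suppose that $(\theta,\omega)$ has the target law and is independent of $(\xi,\pi)$. Put $v_i=1\{z_i\le\theta+\omega^Tu_i\}$ for $i\le M$, and*
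$$T(\theta,\omega)=\sum_{i\le M}\sum_{i'\le n}\pi_{ii'}1\{v_i\ne v_{i'}\}.$$
*There are $c_0>0$ and $M_0\ge4$, depending only on $d$ and the density, such that for $M\ge M_0$,*
$$\mathbb P\big(T(\theta,\omega)\ge c_0M^{1-1/d}\lambda^{1/d}\big)\ge1/4.$$

*Proof.* Let $r=(\lambda/M)^{1/d}$ and $w=\eta r$, where $\eta\le1/(8d)$ is chosen below. Replacing $\theta$ by $\theta+w$ flips exactly the labels in
$$\mathcal S=\{i\le M:\theta<z_i-\omega^Tu_i\le\theta+w\}.$$
If $i\in\mathcal S$ and $i'\notin\mathcal S$, one of the two labelings separates $i$ from $i'$. Since $\pi_{ii}\le1/2$,
$$T(\theta,\omega)+T(\theta+w,\omega)\ge\frac{|\mathcal S|}2-W,\qquad W=\sum_{i,i'\in\mathcal S,\ i\ne i'}\pi_{ii'}. \tag{A.3}$$

To bound $W$, condition on $(\xi,\pi)$ and write $\xi_i-\xi_{i'}=(u,z)$. For both indices to lie in $\mathcal S$, we need $|z-\omega^Tu|\le w$. This event has probability at most $4dw/\|(u,z)\|_\infty$, for the following reasons.

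* If $\|u\|_\infty\ge|z|$, integrate over the coordinate of $\omega$ at which $u$ is largest in absolute value. Its density is $2d$.
* Otherwise $|\omega^Tu|\le|z|/4$. The event then requires $|z|\le4w/3$, in which case the bound exceeds one.

Given $\omega$, the event $i\in\mathcal S$ has probability at most $2w$. Separating pairs at distance above and below $r$ gives
$$\mathbb EW\le8dw^2\,\mathbb E\sum_{i\ne i'\le M}\frac{\pi_{ii'}}{\|\xi_i-\xi_{i'}\|_\infty}
\le8dw^2\Big(\frac Mr+\frac{CM^2r^{d-1}}\lambda\Big)\le C\eta Mw.$$
For distant pairs we used the row sums of $\pi$. For close pairs we used $\pi_{ii'}\le1/(2\lambda)$, the bounded density and $d\ge2$.

Choose $\eta$ so that $\mathbb P(W>Mw/8)\le1/8$. By (A.2), $|\mathcal S|$ is binomial with parameters $(M,w)$, and $Mw\ge\eta\sqrt M$. Hence $\mathbb P(|\mathcal S|<Mw/2)\le4/(Mw)\le1/8$ once $M_0$ is large enough.

With probability at least $3/4$, one of the two terms on the left of (A.3) is therefore at least $Mw/16$. The laws of $\theta$ and $\theta+w$ are at total variation distance $2w\le1/8$. By independence,
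$$2\,\mathbb P\big(T(\theta,\omega)\ge Mw/16\big)\ge3/4-1/8.$$
Take $c_0=\eta/16$. $\square$

The third lemma shows that $k$ covariates with unknown steps produce as much entropy as Gaussian noise of variance $k$, up to a constant per observation. This holds even though the covariates themselves are observed. Let $H$ denote differential entropy.

**Lemma 3.** *Let $z_1,\dots,z_M,\theta_1,\dots,\theta_k$ be uniform on $[0,1]$, let $x_{ij}\sim N(0,1)$ and $\epsilon_i\sim N(0,\sigma^2)$, all independent, and put*
$$Y_i=\sum_{j\le k}x_{ij}1\{z_i\le\theta_j\}+\epsilon_i.$$
*If $a\ge1$, $\sigma^2\ge k^{1-a}$ and $4aM\le k\le M^2$, then*
$$H(Y\mid X,z)\ge\frac M2\log k-CaM$$
*for an absolute constant $C$.*

*Proof.* **Step 1: a conditional second moment.** Let $\theta'$ be an independent copy of $\theta=(\theta_j)_{j\le k}$, and put
$$N_i=\#\big\{j:1\{z_i\le\theta_j\}\ne1\{z_i\le\theta'_j\}\big\}.$$
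With $\phi_\sigma$ the $N(0,\sigma^2)$ density, the conditional density of $Y$ is
$$p(Y\mid X,z)=\mathbb E_{\theta'}\prod_i\phi_\sigma\Big(Y_i-\sum_jx_{ij}1\{z_i\le\theta_j'\}\Big).$$
Given $(z,\theta,\theta')$, the arguments of $\phi_\sigma$ are independent $N(0,\sigma^2+N_i)$ variables. The product thus has conditional mean $\prod_i\{2\pi(2\sigma^2+N_i)\}^{-1/2}$. Applying Jensen's inequality over $(X,\epsilon)$, with $(z,\theta)$ held fixed, gives
$$H(Y\mid X,z)\ge\frac M2\log k-\mathbb E_{z,\theta}\log\mathbb E_{\theta'}e^\Phi,\qquad
\Phi=\frac12\sum_i\log\frac k{2\sigma^2+N_i}. \tag{A.4}$$

**Step 2: decomposition by scale.** Let $l_*$ be the least integer with $4^{l_*}>k$. For $0\le l\le l_*$, put $\mathcal A_l=\{i:N_i\le4^{-l}k\}$.

If $N_i\ge1$ and $l$ is the last level containing $i$, then $k/N_i<4^{l+1}$, so $i$ contributes at most $l+1$ to $\Phi$. If $N_i=0$, then $i$ belongs to every level and contributes at most $\frac a2\log k\le al_*$. Therefore
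$$\Phi\le a\sum_{l=0}^{l_*}|\mathcal A_l|. \tag{A.5}$$

**Step 3: two small values of $N_i$ confine the steps between them.** For a dyadic interval $Q$ of length $2^{-l}$, define
$$D_Q=\sup_J\Big|\#\{i:z_i\in J\}-\frac Mk\#\{j:\theta_j\in J\}\Big|,$$
where $J$ ranges over subintervals of $Q$.

Suppose that $Q$ contains some $z_i$ with $i\in\mathcal A_l$. Let $J=[z_{i_1},z_{i_2}]$ be the smallest interval containing all such points. Almost surely, an index $j$ with $\theta_j\in J$ and $\theta'_j\notin J$ is counted in $N_{i_1}$ or in $N_{i_2}$. There are at most $2\cdot4^{-l}k$ such indices. It follows that
$$\#\{i\in\mathcal A_l:z_i\in Q\}\le D_Q+2\cdot4^{-l}M+\frac Mk\#\{j:\theta_j,\theta'_j\in Q\}.$$
The inequality is trivial when its left side is zero.

Let $D$ be the sum of $D_Q$ over all dyadic intervals of levels $0,\dots,l_*$. Let $G_j$ count the levels $l\ge0$ at which $\theta_j$ and $\theta_j'$ share a dyadic interval. Summing the last inequality and using (A.5),
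$$\Phi\le aD+4aM+\frac{aM}k\sum_jG_j. \tag{A.6}$$

**Step 4: integration.** Given $(z,\theta)$, the variables $G_j$ are independent with $\mathbb P(G_j=g)=2^{-g}$ for $g\ge1$. For $t=aM/k\le1/4$,
$$\mathbb E_{\theta'}e^{tG_j}=\frac1{2e^{-t}-1}\le\frac1{1-2t}\le e^{4t}.$$
Since $D$ does not depend on $\theta'$, (A.6) yields $\log\mathbb E_{\theta'}e^\Phi\le aD+8aM$.

Let $M_Q$ be the number of $z_i$ in $Q$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied conditionally on $M_Q$, gives
$$\mathbb E\sup_{J\subset Q}\big|\#\{i:z_i\in J\}-M|J|\big|
\le C\,\mathbb E\sqrt{M_Q}+\mathbb E\big|M_Q-M|Q|\big|\le C\sqrt{M|Q|}.$$
The same bound holds for the $\theta_j$, with $k$ in place of $M$. As $k\ge M$, we obtain $\mathbb ED_Q\le C\sqrt{M|Q|}$. Hence
$$\mathbb ED\le C\sqrt M\sum_{l\le l_*}2^{l/2}\le C\sqrt M\,k^{1/4}\le CM.$$
Substitution in (A.4) completes the proof. $\square$

### A.2. Proof of Theorem 1

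We construct a prior on $\mathcal B_0$ under which the stated event has probability at least $c$. Some parameter then has the same property.

**Cells.** For Hölder boundaries, fix a nonzero smooth function $\varphi$ with values in $[0,1]$ and compact support in $(0,1)^{d-1}$. For flat boundaries, take $\varphi\equiv1$. Let $c_1\le1/4$ be a small constant, and let $0<\mu\le c_1n$.

In this proof, set $1/h=\lfloor(c_1n/\mu)^{1/(\alpha+d-1)}\rfloor$ in the Hölder case and $h=1$ in the flat case. Put
$$\delta=\frac\mu{nh^{d-1}\int\varphi}.$$
There are $N=h^{-(d-1)}\ge c(n/\mu)^\kappa$ cubes of side $h$. On cube $Q$, define
$$f_j(u)=\tfrac12+\delta\varphi(\bar u)\,(\theta_{jQ}+\omega_{jQ}^T\bar u). \tag{A.7}$$
The pairs $(\theta_{jQ},\omega_{jQ})$ will be independent, and the last factor in (A.7) will always lie in $[0,1]$.

These functions are admissible. In the flat case they are affine and $\delta\le1/4$. In the Hölder case, $\delta\le c_1h^\alpha/\int\varphi$, so their derivatives of order $l\le q+1$, after subtracting the constant $1/2$, are bounded by $Cc_1h^{\alpha-l}$. They lie in the class when $c_1$ is small enough.

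The *cell* over $Q$ is $\{(u,v):u\in Q,\ 0<v-\frac12\le\delta\varphi(\bar u)\}$. It has volume $\mu/n$, and the parameters indexed by $Q$ affect no coefficient outside it. Give a location in the cell the coordinates
$$\xi_i=(\bar U_i,z_i),\qquad z_i=\frac{V_i-1/2}{\delta\varphi(\bar U_i)}.$$
Then $\bar U_i$ has density $\varphi/\int\varphi$, the variable $z_i$ is independent and uniform, and
$$b_{ij}=1\{z_i\le\theta_{jQ}+\omega_{jQ}^T\bar U_i\}.$$
This is the setting of Lemma 2. Fix its constants $c_0$ and $M_0$.

**Reduction to one cell.** We will choose $\mu\asymp m$ with $2M_0\le\mu\le c_1n$. At least $s/3$ covariates, called *targets*, will have the target law in every cell.

Put $\lambda'=\min(\lambda,\mu/2)$, so that $\lambda'\ge1$ and $\lambda'\asymp\lambda$. Apply Lemma 1 to $\mathcal G_j$ and $\lambda'$ to obtain $\pi^{(j)}$. Define
$$T_{jQ}=\sum_{i\text{ in the cell over }Q}\ \sum_{i'\le n}\pi^{(j)}_{ii'}1\{b_{ij}\ne b_{i'j}\}.$$
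Then $\sum_QT_{jQ}\le6\Gamma_\lambda(\mathcal G_j,\mathbf B_j)$. It suffices to prove, for every target $j$ and every $Q$, that
$$\mathbb P\big(T_{jQ}\ge c_0(\mu/2)^{1-1/d}\lambda'^{1/d}\big)\ge c. \tag{A.8}$$
Indeed, the fraction of pairs $(j,Q)$ for which this event occurs then has mean at least $c$. It is therefore at least $c/2$ with probability at least $c/2$. The theorem follows because $N\mu^{1-1/d}\lambda'^{1/d}\ge c\psi_\lambda$.

Fix $j$ and $Q$. Condition on the set of indices in the cell, all observations outside it, the parameters of all other cells, and the randomization of the rule. The parameters of this cell keep their prior law, and all coefficients outside the cell are now fixed.

By Chebyshev's inequality, the number $M$ of locations in the cell lies in $[\mu/2,2\mu]$ with probability at least $1-4/\mu\ge1/2$. Assume that it does, and write $\mathbb P_*$ for the conditional law. The event $E$ in (A.8) is determined by $(\theta_{jQ},\omega_{jQ})$ and the observations in the cell.

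Let $\mathbb Q$ be any law that makes this pair independent of those observations and preserves the marginal laws of the pair and of $\xi$. By Lemma 2,
$$\mathbb Q(E)\ge1/4. \tag{A.9}$$
It remains to choose the prior and compare $\mathbb P_*$ with such a law. Let $K$ be a large constant, fixed in the first case below.

**Case 1: $s>K(1+\sigma^2)$.** Put $k=\lfloor s/2\rfloor$ and $\mu=\gamma m$, for a small constant $\gamma\le c_1$. The first $k$ covariates are targets. The next $k$ have $\omega=0$ and $\theta$ uniform on $[0,1]$ in every cell. If $s$ is odd, put $f_s\equiv1/2$.

For $K\ge12$ we have $k\ge6$, $s\le3k$ and $\sigma^2\le k$. Hence
$$\gamma s/2\le M\le12\gamma k,\qquad \sigma^2\ge(2s)^{-2A}\ge k^{-4A}.$$
Put $a=1+4A$. Lemma 3 applies, and $\mu\ge2M_0$, provided that
$$\gamma\le\frac1{48a},\qquad K\ge\max\Big(12,\frac4{\gamma^2},\frac{2M_0}\gamma\Big).$$

Let $\Theta$ collect the $k$ target pairs in this cell, and let $(X,\xi,Y)$ be its observations. Given $(X,\xi,\Theta)$, subtracting the contribution of the targets from $Y$ leaves the model of Lemma 3. Also, each response has variance at most $2k+\sigma^2\le3k$. The Gaussian maximum entropy bound therefore gives
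$$I(\Theta;X,\xi,Y)=H(Y\mid X,\xi)-H(Y\mid X,\xi,\Theta)\le C_1M,$$
where $C_1$ depends only on $A$.

The target pairs are independent, so their individual mutual informations with the observations sum to at most $C_1M$. By symmetry, each is at most $C_1M/k\le12C_1\gamma$.

Take $\mathbb Q$ to be the product of the marginal laws of the $j$th pair and of the observations. Pinsker's inequality gives $|\mathbb P_*(E)-\mathbb Q(E)|\le\sqrt{6C_1\gamma}$. Choose $\gamma$ so that this is also at most $1/8$, and then choose $K$. By (A.9), $\mathbb P_*(E)\ge1/8$.

**Case 2: $s\le K(1+\sigma^2)$.** If $\sigma\le1$, then $s\le2K$, and Assumption 3 gives $\sigma\ge(4K)^{-A}$. Thus $\sigma$ is bounded below in this case, and $m\le C\sigma^2$.

Let all $s$ covariates be targets, and put $\mu=\min(2M_0m,c_1n)$. For large $n$ we have $\mu\ge2M_0$, and $\mu\asymp m$ by Assumption 2.

Let $\mathbb Q$ be the law obtained by deleting the term $x_{ij}b_{ij}$ from every response in the cell. Then (A.9) applies, and
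$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_*)\le\frac M{2\sigma^2}\le C_2.$$
Data processing gives $C_2\ge\mathbb Q(E)\log\{1/\mathbb P_*(E)\}-\log2$. Hence $\mathbb P_*(E)\ge\exp\{-4(C_2+\log2)\}$.

In both cases, removing the conditioning proves (A.8). $\square$

### A.3. Proof of Theorem 2

Here $h,\delta,\rho$ are as in Section 3. We have $\delta\ge m/n$ and $h^{-(d-1)}\le C(n/m)^\kappa$. In the Hölder case we also have $h^\alpha\le\delta$. Fix $j\in\mathcal J$ and one assignment of the folds, and drop $j$ from $f_j,\beta_j,\beta_j'$.

**The two coefficient values.** Given its location, $Z_i$ has mean $b_{ij}$. It is a product of centered Gaussian variables with variances $1$ and at most $m$, so it is sub-exponential with
$$\mathbb E\big[e^{t(Z_i-b_{ij})}\mid U_i,V_i\big]\le e^{Cmt^2},\qquad |t|\le c/\sqrt m. \tag{A.10}$$
The estimates $\hat\beta,\hat\beta'$ are unbiased and have variance at most $Cm/n$. Let $\mathcal E$ be the event that both errors are at most $\Delta/4$. Bernstein's inequality gives
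$$\mathbb P(\mathcal E^c)\le4e^{-cn/m}\le Cm/n\le C\delta. \tag{A.11}$$
On $\mathcal E$, for $i\in\mathcal D_2$, the conditional mean of $\tilde Z_i$ is at least $\Delta/4$ below the boundary and at most $-\Delta/4$ above it. Its absolute value is at most $2$.

**The boundary.** Fix a cube. Compute norms and Lipschitz constants in the coordinate $\bar u$, using the sup-norm distance. There is $g_0\in\mathcal P$ with
$$\|f-g_0\|_\infty+\operatorname{Lip}(f-g_0)\le C\delta. \tag{A.12}$$
If $\delta$ is below a small constant, round the coefficients of the Taylor polynomial of $f$, which is $f$ itself in the flat case. The result takes values in $[0,1]$. If $\delta$ is above that constant, take $g_0=0$.

Condition on the first fold, and suppose that $\mathcal E$ holds. Let $g\in\mathcal P$ satisfy $\|g-g_0\|_1=r\delta$. The event $\hat g=g$ requires $\sum_{i\in\mathcal D_2}W_i\ge0$, where
$$W_i=\tilde Z_i\big(1\{V_i\le g(\bar U_i)\}-1\{V_i\le g_0(\bar U_i)\}\big)1\{U_i\text{ is in the cube}\}.$$
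The region between $g$ and $g_0$ has volume $h^{d-1}r\delta=rm/n$. On this region, $W_i$ has conditional mean at most $-\Delta/4$, except at points between $g_0$ and $f$. By (A.12), the exceptional set has volume at most $Cm/n$.

Take $t=c_2/m$ with $c_2$ small. By (A.10), the conditional mean of $e^{tW_i}$ is at most $1+6t$ on the exceptional part of the region and at most $1-t\Delta/16$ on the rest. It equals $1$ outside the region. Therefore $\mathbb Ee^{tW_i}\le1-cr/n+C/n$. As $n/4\le|\mathcal D_2|\le n$, Chernoff's bound gives
$$\mathbb P(\hat g=g\mid\text{first fold})\le Ce^{-cr}.$$

All norms on polynomials of degree at most $q$ are equivalent. Hence at most $C(1+r)^C$ elements of $\mathcal P$ lie within $L_1$ distance $r\delta$ of $g_0$. Summing over integer shells gives $\mathbb E[\|\hat g-g_0\|_11_{\mathcal E}]\le C\delta$.

On $\mathcal E^c$, use $\|\hat g-g_0\|_1\le1$ and (A.11). Norm equivalence and (A.12) then yield
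$$\mathbb E\big\{\|f-\hat g\|_\infty+\operatorname{Lip}(f-\hat g)\big\}\le C\delta. \tag{A.13}$$

**The chain.** Fix a tube, and let $I$ be the closure of the range of $f-\hat g$ over its base. This interval has length at most $\rho\operatorname{Lip}(f-\hat g)$. A location whose residual $V_i-\hat g(\bar U_i)$ lies below $I$ has coefficient $\beta$. One whose residual lies above $I$ has coefficient $\beta'$.

Let $F$ count the locations of $\mathcal D_3$ in the tube with residual in $I$. The third fold is independent of $\hat g$, so (A.13) gives
$$\mathbb EF\le n(\rho h)^{d-1}\cdot C\rho\delta=Cm\rho^d\le C\lambda.$$
Including the edge that leaves it, the tube contributes at most $F+2$ cutting edges. Changing these $F$ coefficients to $\beta$ costs at most $4F$ in squared error and leaves at most two cutting edges.

Over the three folds, the number of tubes is
$$3(\rho h)^{-(d-1)}\le C(n/m)^\kappa(m/\lambda)^{1-1/d}=C\psi_\lambda/\lambda.$$
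Summing $4F+2\lambda$ over the tubes proves the bound on $\Gamma_\lambda$. Summing $F+2$ proves the bound on cutting edges when $\lambda=1$.

**The estimate.** By (A.13), the expected number of locations on the wrong side of $\hat g$ is at most $Cn\delta\le C\psi_m$. Each contributes at most $4$ to the squared error. The other locations contribute at most $n\cdot Cm/n\le C\psi_m$ in expectation. $\square$

### A.4. Proof of Corollary 1

Theorem 2 gives both upper bounds. Theorem 1 with $\lambda=1$ gives the first lower bound, since $\Gamma_1\le\operatorname{cut}$.

For the second, round any estimator $\hat{\mathbf B}_j$ to $\{0,1\}^n$, and let $\mathcal G_j$ list the zeros before the ones. On $\mathcal B_0$,
$$\Gamma_\lambda(\mathcal G_j,\mathbf B_j)\le4\|\hat{\mathbf B}_j-\mathbf B_j\|_2^2+\lambda.$$
Take $\lambda=\max(1,\eta m)$ with $\eta\in(0,1)$. Then $\psi_\lambda\ge\eta^{1/d}\psi_m$ and $\lambda\le1+\eta\psi_m$. By Theorem 1, four times the maximal risk is at least $(c\eta^{1/d}-\eta)\psi_m-1$. Since $d\ge2$, the coefficient of $\psi_m$ is positive for a small constant $\eta$. $\square$

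### A.5. Proof of Theorem 3

(i) At each location, choose $\mathbf b\in\{0,1\}^s$ to minimize $|y_i-\sum_{j\le s}x_{ij}b_j|$. A wrong vector can be chosen only if $|\sum_{j\le s}x_{ij}(b_j-b_{ij})|\le2|\epsilon_i|$. Given the location, this sum is centered Gaussian with variance at least one and is independent of $\epsilon_i$. The event thus has probability at most $2\sigma$.

A union bound shows that all coefficients are recovered with probability at least $1-2^{s+1}n\sigma$. Sort each chain by the recovered coefficient.

(ii) Use (A.7) with $\mu=1$, all $\omega_{jQ}=0$, and independent fair bits $\theta_{jQ}\in\{0,1\}$. There are at least $cn^\kappa$ cells. Each contains exactly one location with probability $(1-1/n)^{n-1}\ge1/e$.

Condition as in Section A.2, and suppose that the cell contains only location $i$. Then $b_{i1},\dots,b_{is}$ are independent fair bits. The observation at $i$ carries at most $\frac12\log_2(1+s/\sigma^2)\le(1-\eta)s$ bits of information about them. By independence and symmetry, each bit retains conditional entropy at least $\eta$. By Fano's inequality, every guess of $b_{ij}$ is wrong with probability at least a constant $c_\eta>0$.

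One such guess is the $j$th coefficient at the lowest-numbered neighbor of $i$ in $\mathcal G_j$, because all coefficients outside the cell are fixed by the conditioning. The edge to this neighbor is therefore a cutting edge with probability at least $c_\eta$.

Each pair $(j,Q)$ thus supplies a cutting edge with probability at least $c_\eta/e$. For a given $j$, no edge is supplied by more than two cells. The averaging argument after (A.8) completes the proof. $\square$

## References

Chazelle, B., Welzl, E., 1989. Quasi-optimal range searching in spaces of finite VC-dimension. Discrete Comput. Geom. 4, 467–489.

Fan, Z., Guan, L., 2018. Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. Ann. Stat. 46, 3217–3245.

Few, L., 1955. The shortest path and the shortest road through $n$ points. Mathematika 2, 141–144.

Ke, Z.T., Fan, J., Wu, Y., 2015. Homogeneity pursuit. J. Am. Stat. Assoc. 110, 175–194.

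Korostelev, A.P., Tsybakov, A.B., 1993. Minimax Theory of Image Reconstruction. Lecture Notes in Statistics, vol. 82. Springer.

Li, F., Sang, H., 2019. Spatial homogeneity pursuit of regression coefficients for large datasets. J. Am. Stat. Assoc. 114, 1050–1062.

Padilla, O.H.M., Sharpnack, J., Scott, J.G., Tibshirani, R.J., 2018. The DFS fused lasso: linear-time denoising over general graphs. J. Mach. Learn. Res. 18 (176), 1–36.

Reeves, G., Xu, J., Zadik, I., 2019. The all-or-nothing phenomenon in sparse linear regression. In: Conference on Learning Theory, PMLR 99.

Yu, Y., Padilla, O.H.M., Rinaldo, A., 2022. Optimal partition recovery in general graphs. In: International Conference on Artificial Intelligence and Statistics, PMLR 151.

Zhong, Y., Sang, H., Cook, S.J., Kellstedt, P.M., 2023. Sparse spatially clustered coefficient model via adaptive regularization. Comput. Stat. Data Anal. 177, 107581.
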